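# Optimal Backlog Scaling for Switches with Reconfiguration Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies an $n\times n$ input-queued switch that is out of service for $\Delta$ slots after every reconfiguration. We ask how small the mean backlog can be kept at load $\rho$. We view the switch as a cascade system: service is designed in a reduced order model where it can be commanded directly, and an inner loop tracks the command. Whenever $\rho\Delta/(1-\rho)\ge4$, we show that the optimal worst-case backlog is $\Theta(n^2\rho\Delta/(1-\rho))$, with universal constants and without knowledge of the arrival rates. This improves on frame-based schedules by a factor of order $\min\{n,1/(1-\rho)\}$. The main ingredient is a sequence of permutations that tracks any rate matrix with bounded error in all but $O(n\log n)$ entries. We also prove that MaxWeight with a small linear hysteresis is throughput optimal, with the optimal heavy-traffic order in $\rho$ and $\Delta$. Earlier guarantees required a sublinear hysteresis.

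## I. Introduction

The input-queued switch is a standard model for routers and data center fabrics. When it can be reconfigured instantly, the MaxWeight policy stabilizes every load $\rho<1$ [2], [3]. The dependence of the optimal backlog on the number of ports $n$ and on $\varepsilon=1-\rho$ was posed as a problem in [4] and has received sustained attention [5], [6].

Optical switches, however, carry no traffic for $\Delta$ slots after each reconfiguration. Frequent changes waste capacity, while rare ones let the unserved queues grow. To our knowledge, the optimal order of the backlog in $n$, $\varepsilon$ and $\Delta$ has not been determined for these switches.

Two families of policies address this trade-off. The first uses frames. A rate matrix is decomposed exactly into about $n^2$ permutations [7], or covered approximately by about $n/\varepsilon$ of them [8], [9]. With known rates, the better of the two gives a backlog of order $\min\{n,1/\varepsilon\}\,n^2\Delta/\varepsilon$. One can spread service more evenly by repeatedly halving the matrix [10], [11], which costs a bounded error per entry at each halving. Combined with long holding times, this would reduce the factor $\min\{n,1/\varepsilon\}$ to $\log(n/\varepsilon)$. Bounded tracking error is classical for a single server [12], and guarantees that grow with $n$ are known for time-varying references in a crossbar [13].

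The second family slows MaxWeight down, using frames or hysteresis thresholds that are sublinear in the backlog [14], [15]. For fixed $n$, such policies achieve $O(\varepsilon^{-1-\eta})$ for any prescribed $\eta>0$ [16]. The analysis in [17] suggests that the optimal order is approached as the hysteresis becomes linear, but it does not cover the linear case. There, the usual drift argument guarantees only a fraction of the capacity region [18].

We approach both questions through the cascade viewpoint of Rabiei, Mishra and Paternain [1]. They design a policy in a model where an inner state is treated as an input. They then bound the loss on the full system by the tracking error, and the tracking error by the variation of the command. Here the inner state is the crossbar. Their estimate adds up one-step errors under discounting, so it does not apply to a long-run backlog, and we control cumulative errors instead.

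Section II describes the model. Section III gives the optimal order of the backlog and the result on linear hysteresis. Section IV shows by an example why shorter frames cannot achieve this order. The proofs are in the Appendix.

## II. Problem Statement

Let $n\ge2$ and $\Delta\ge1$ be integers. There is one queue for each entry $e$ of an $n\times n$ matrix. A *line* is a row or a column. We use the entrywise norm $\|\cdot\|_1$, the Euclidean norm $\|\cdot\|$ and its inner product. The queues start empty and evolve as
$$Q_{t+1}=(Q_t+A_t-X_t)^+, \tag{1}$$
where $A_t$ contains the arrivals and $X_t$ is the state of the crossbar.

**Assumption 1.** The variables $A_t(e)$ are independent and Bernoulli with means $\lambda_e$. The load $\rho$, defined as the largest line sum of $\lambda$, lies in $(0,1)$.

A policy selects a permutation matrix $X_t^\star$, called the command, from $A_0,\dots,A_{t-1}$ and independent randomness.

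**Assumption 2.** If $t\ge\Delta$ and $X^\star_{t-\Delta}=\dots=X^\star_t$, then $X_t=X_t^\star$ and the slot is *lit*. Otherwise $X_t=0$ and the slot is *dark*.

The queues affect the crossbar only through the command, so the system is a cascade. Each change of command causes at most $\Delta$ slots with $X_t\ne X_t^\star$. This plays the role of the input-to-state stability assumption in [1].

We measure a policy $\pi$ by its mean backlog, and the switch by the best backlog attainable under the worst traffic:
$$J(\pi,\lambda)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q_t\|_1,\qquad J^\star=\sup_{\lambda\text{ of load }\rho}\ \inf_\pi J(\pi,\lambda).$$
A policy is throughput optimal if $J(\pi,\lambda)<\infty$ whenever $\rho<1$. Let $m$ be the number of nonzero entries of $\lambda$, and set
$$\varepsilon=1-\rho,\qquad \beta=\frac{\rho\Delta}{\varepsilon},\qquad g=\lceil2\log_2n\rceil .$$
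At most a fraction $\varepsilon$ of the slots of a stable switch can be dark. Hence a busiest port must send at least $\beta$ packets per configuration on average. If $\beta<1$, the switch can afford to reconfigure after every packet. Our interest is in the opposite regime.

In the *reduced order model*, a matrix $\mu$ of service rates is commanded directly:
$$\tilde Q_{t+1}=(\tilde Q_t+A_t-\mu)^+,\qquad \tilde Q_0=0 .$$
Write $X_e[s,t)=\sum_{s\le u<t}X_u(e)$, and similarly for $A$. Iterating (1) gives $Q_t(e)=\max_{s\le t}(A_e[s,t)-X_e[s,t))$, and the analogous formula holds for $\tilde Q$. We obtain the transfer bound
$$X_e[s,t)\ge\mu_e(t-s)-b_e\ \text{ for all }s\le t\quad\Longrightarrow\quad Q_t(e)\le\tilde Q_t(e)+b_e. \tag{2}$$

## III. Backlog Guarantees

Commanding $\mu=(1+\varepsilon/4)\lambda$ in the reduced order model gives a mean backlog of at most $2m/\varepsilon$ (Appendix B). By (2), it remains to track such a command with a small total deficit $\sum_eb_e$. The next proposition constructs this inner loop.

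**Proposition 1.** Let $\lambda\ge0$ have load $\rho\in(0,1)$. Under Assumption 2, there are a periodic command sequence and numbers $b_e\ge0$ such that, on every interval $[s,t)$ during which the sequence is run,
$$X_e[s,t)\ge\left(1+\frac\varepsilon2\right)\lambda_e(t-s)-b_e\quad\text{for all }e, \tag{3}$$
and
$$\sum_eb_e\le62(1+8\beta)(m+ng^2). \tag{4}$$

*Proof.* See Appendix A.

The construction halves the matrix repeatedly but prevents the rounding errors from accumulating. Entries of similar size are grouped together. Within each group, the error of one halving is cancelled at the next, and a spanning forest absorbs the cost. Only the $O(n\log n)$ forest entries pay a logarithmic factor.

Replacing $\lambda$ by empirical rates gives a policy that needs no information about the traffic.

**Theorem 1.** There is a policy $\pi$, depending only on $n$ and $\Delta$, such that under Assumptions 1–2
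$$J(\pi,\lambda)\le1200\,(1+\beta)(m+ng^2).$$

*Proof.* See Appendix B.

The converse follows the familiar relation between visit frequencies and waiting in polling systems [19]. We prove it for all policies, including those that know $\lambda$ and react to the queues.

**Theorem 2.** Suppose that every line of $\lambda$ has $d\ge2$ entries equal to $\rho/d$ and all others zero. Under Assumptions 1–2, every policy satisfies
$$J(\pi,\lambda)\ge\frac{n(d-1)}2\left(\frac{d-1}{d}\,\beta-1\right).$$
In particular, $J(\pi,\lambda)\ge m\beta/16$ if $\beta\ge4$.

*Proof.* See Appendix C.

Taking $d=n$ and noting that $g^2=O(n)$ yields our main conclusion.

**Corollary 1.** There is a universal constant $C$ such that, for all $n\ge2$, $\Delta\ge1$ and $\rho<1$ with $\beta\ge4$,
$$\frac1{16}\,\frac{n^2\rho\Delta}{1-\rho}\ \le\ J^\star\ \le\ C\,\frac{n^2\rho\Delta}{1-\rho}.$$

The condition $\beta\ge4$ holds for every $\Delta$ once $\rho\ge4/5$. The two theorems also give the worst-case order $m\beta$ for traffic with $m=nd$ active queues, provided $d\ge g^2$.

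We now apply the cascade viewpoint to a second reduced order model, the switch with $\Delta=0$, and to its policy MaxWeight. For $q\ge0$, let $h(q)$ be the maximum of $\langle\sigma,q\rangle$ over permutation matrices $\sigma$. A hysteresis limits the variation of the command. The policy $\pi_\delta$ starts from any command and keeps the previous one if
$$h(Q_t)-\langle X^\star_{t-1},Q_t\rangle\le\delta\,h(Q_t). \tag{5}$$
Otherwise it commands a permutation of weight $h(Q_t)$. This is the Adaptive MaxWeight rule of [15], [17] with a linear threshold.

**Theorem 3.** Let $\delta_n=\frac12\big(8(2n)^{n^2/2}\big)^{-n^2}$ and $0<\delta\le\delta_n$. Under Assumptions 1–2,
$$J(\pi_\delta,\lambda)\le\frac{8n^{5/2}}{\delta}\,\frac{\Delta}{1-\rho}.$$

*Proof.* See Appendix D.

The slope does not depend on $\lambda$ or $\Delta$, so a single linear threshold is throughput optimal. For fixed $n$ and $\rho\ge4/5$, Theorem 2 shows that the order $\Delta/(1-\rho)$ is optimal in the worst case.

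The proof uses a Lyapunov function whose gradient turns nearly optimal schedules into exactly optimal ones. The closest ideas we know are the sensitivity bounds for MaxWeight in [20] and the convex sets used for the Skorokhod problem in [21]. Both also exploit a finite polyhedral structure.

## IV. Example

Under uniform traffic it suffices to cycle through $n$ permutations. Other matrices admit no short cycle. Let $n=2k-1$, let $\mathbf 1$ denote all-ones blocks, and take
$$\lambda=\rho\begin{pmatrix}k^{-2}\,\mathbf 1_{k\times k}&k^{-1}\,\mathbf 1_{k\times(k-1)}\\ k^{-1}\,\mathbf 1_{(k-1)\times k}&0\end{pmatrix},\qquad \varepsilon\le\frac{\rho}{4k}.$$
Every line sums to $\rho$. A permutation with $j$ entries in the zero block has $j+1$ entries in the upper left block.

Consider a schedule of period $P$ that offers at least $P\lambda$ per period. Each lower row spends at most $\varepsilon P$ slots in the zero block. Permutations with $j\ge1$ therefore offer at most $2k\varepsilon P\le\rho P/2$ units to the upper left block. This covers at most half of its $k^2$ entries, and each remaining entry needs a permutation of its own. Since at most $\varepsilon P$ slots are dark, $P\ge k^2\Delta/(2\varepsilon)$.

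A policy that repeats such a frame and holds arrivals until the next frame has backlog $\Omega(n^3\beta)$. Theorem 1 gives $O(n^2\beta)$ for the same traffic. The gain comes from the arrangement of service within the period.

## V. Conclusion

We treated a switch with reconfiguration delay as a cascade system and determined its optimal worst-case backlog up to a universal constant when $\beta\ge4$. We also showed that a small linear hysteresis preserves the capacity region of MaxWeight and gives the optimal order in the load and the delay.

The policy of Theorem 1 is time-varying, since it estimates the rates. The policy of Theorem 3 is time-invariant, but its certified slope is extremely small and its bound is far from optimal in $n$. We have not determined the largest admissible slope.

## Appendix

We use four standard facts.

- **(F1)** A real matrix with integer line sums can be rounded entrywise, to the floor or the ceiling, without changing any line sum [22].
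- **(F2)** A nonnegative integer matrix with equal line sums is a nonnegative integer combination of at most $n^2$ permutation matrices. Indeed, Hall's theorem gives a permutation in the support, and subtracting its largest feasible multiple removes an entry.
- **(F3)** A random walk started at zero, whose increments have mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$ [23].
- **(F4)** If $V$ is finite and convex, then $U(q)=\min_z\{V(z)+\frac12\|q-z\|^2\}$ has a 1-Lipschitz gradient. At the minimizer, $\nabla U(q)=q-z\in\partial V(z)$ [24].

### A. Proof of Proposition 1

The proof rests on the following tracking result.

**Lemma 1.** Let $c,L\ge1$ be integers, and let $M$ be a nonnegative integer matrix with all line sums equal to $c2^L$. There are integer matrices
$$0=N_0\le N_1\le\dots\le N_{2^L}=M$$
and a set $F$ of at most $2nL$ entries such that, for every $t$, all line sums of $N_t$ equal $ct$ and
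$$\big|N_t(e)-t2^{-L}M_e\big|\le\begin{cases}13,&e\notin F,\\ 3L,&e\in F.\end{cases}$$

*Proof.* See Appendix E.

Set $G=2^g\ge n^2$ and
$$\tau=\lceil8\beta\rceil,\qquad W=(G^2+G)\tau,\qquad P=W+2G^2\Delta .$$
Then $\rho P\le(\rho+\varepsilon/4)W$. The line sums of the matrix $\lceil(1+\varepsilon/2)P\lambda\rceil$ are therefore at most
$$(1+\varepsilon/2)(1-3\varepsilon/4)W+n\le(1-\varepsilon/4)W+n\le W.$$
The last step uses $\varepsilon\tau\ge\max\{\varepsilon,8\rho\}\ge8/9$ and $G^2\ge8n$. While some line sum is below $W$, add one unit at the intersection of a deficient row and a deficient column. This gives an integer matrix $K\ge(1+\varepsilon/2)P\lambda$ with all line sums equal to $W$.

By (F2), $K=\sum_i\alpha_i\sigma_i$ with at most $n^2$ terms, and $\sum_i\lfloor\alpha_i/\tau\rfloor\ge W/\tau-n^2\ge G^2$. Extracting $G^2$ blocks of length $\tau$, we write
$$K=\tau M+R,$$
where $M$ and $R$ are nonnegative integer matrices with line sums $G^2$ and $G\tau$.

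Apply Lemma 1 to $M$ with $(c,L)=(1,2g)$, obtaining matrices $N_s$ and error bounds $a_e$. The $G^2$ increments of $N$ are permutation matrices. Apply it also to $R$ with $(c,L)=(\tau,g)$, obtaining $N'_j$ and $a'_e$. By (F2), each of the $G$ increments of $N'$ is a combination of $G$ permutations, with nonnegative integer weights that sum to $\tau$.

A period consists of $G$ rounds of $G$ steps. Step $s=jG+i$, with $0\le i,j<G$, has two parts:

1. Command $N_{s+1}-N_s$ for $\Delta+\tau$ slots.
2. Command permutation number $i$ of $N'_{j+1}-N'_j$ for $\Delta$ slots plus its weight.

In each part, all slots after the first $\Delta$ are lit. Let $S_e(t)$ be the service offered to $e$ in these slots before time $t$, measured from the start of the sequence. A period lasts $P$ slots and $S(P)=K$.

Let $\ell=P/G^2\ge\tau$ be the mean length of a step. Every round lasts exactly $G\ell$ slots, and step $s$ starts within $\tau$ of time $s\ell$. If $t$ falls in step $s$, then $s-1\le t/\ell\le s+2$, and the service from first parts lies between $\tau N_s$ and $\tau N_{s+1}$. If $t$ falls in round $j$, the service from second parts lies between $N'_j$ and $N'_{j+1}$. Hence
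$$\left|S_e(t)-\frac{tK_e}P\right|\le\tau\left(a_e+\frac{2M_e}{G^2}\right)+a'_e+\frac{R_e}G. \tag{6}$$
By periodicity, (6) holds for all $t\ge0$.

Let $b_e$ be twice the right side of (6) if $\lambda_e>0$, and zero otherwise. Then (3) holds. Summing over the $m$ entries with $\lambda_e>0$ gives
$$\tfrac12\sum_eb_e\le\tau(13m+24ng^2+2n)+13m+6ng^2+n\tau\le31\tau(m+ng^2),$$
because $g\ge2$. Since $\tau\le1+8\beta$, this proves (4). ∎

### B. Proof of Theorem 1

Epoch $k\ge0$ consists of the slots in $[2^k,2^{k+1})$. At its start, compute $\hat\lambda=2^{-k}\sum_{t<2^k}A_t$. If the load $\hat\rho$ of $\hat\lambda$ lies in $(0,1)$, run the sequence of Proposition 1 for $\hat\lambda$. Otherwise, and in slot $0$, command any permutation.

Call the epoch *good* if $|\hat\lambda_e-\lambda_e|\le\varepsilon\lambda_e/20$ for all $e$. In a good epoch, $\hat\lambda$ has the same support as $\lambda$, $\hat\rho\le1.05\rho$, and $1-\hat\rho\ge0.95\varepsilon$. Thus (3) holds within the epoch with a rate of at least
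$$(1+0.475\varepsilon)(1-0.05\varepsilon)\lambda_e\ge(1+0.4\varepsilon)\lambda_e,$$
and with deficits $b^k_e$ whose sum is at most $B=62(1+9\beta)(m+ng^2)$.

Fix $t$ in epoch $k\ge2$. Let $\mathcal G_k$ be the event that epochs $\lceil k/2\rceil,\dots,k$ are all good. By Hoeffding's inequality, $\mathbb P(\mathcal G_k^c)\le2m(k+1)\exp(-c2^{k/2})$ for some $c>0$ that depends on $\lambda$. Since $\|Q_t\|_1\le n^22^{k+1}$, the contribution of $\mathcal G_k^c$ to $\mathbb E\|Q_t\|_1$ tends to zero.

Let $\mu=(1+\varepsilon/4)\lambda$. We claim that for all large $k$, on $\mathcal G_k$,
$$X_e[s,t)\ge\mu_e(t-s)-b_e^{k-1}-b_e^k\quad\text{for all }s\le t. \tag{7}$$
Only entries with $\lambda_e>0$ need checking. If $s\ge2^{k-1}$, the interval meets only epochs $k-1$ and $k$, and (7) follows from (3). If $s<2^{k-1}$, adding (3) over the good epochs gives
$$X_e[s,t)\ge(1+0.4\varepsilon)\lambda_e\big(t-s-2^{\lceil k/2\rceil}\big)-(k+1)B .$$
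Here $t-s>2^{k-1}$, so the right side exceeds $\mu_e(t-s)$ once $k$ passes a deterministic threshold. This proves (7).

By (2), $\|Q_t\|_1\le\|\tilde Q_t\|_1+2B$ on $\mathcal G_k$. By time reversal and (F3), every entry with $\lambda_e>0$ satisfies
$$\mathbb E\tilde Q_t(e)\le\frac{\lambda_e}{2(\mu_e-\lambda_e)}=\frac2\varepsilon\le2(1+\beta).$$
Therefore $\limsup_t\mathbb E\|Q_t\|_1\le2m(1+\beta)+2B$, which implies the theorem. ∎

### C. Proof of Theorem 2

Let $r=(d-1)\beta/d$ and $J=J(\pi,\lambda)$. We may assume that $r>1$ and $J<\infty$. Then $\mathbb E\|Q_T\|_1$ is bounded along some sequence $T\to\infty$.

Consider the slots before $T$. A maximal run of lit slots uses a single permutation and is preceded by at least $\Delta$ dark slots. A *visit* is such a run together with one entry of its permutation. A queue cannot increase during its visits or decrease outside them. Let $r_v$ be its total decrease during visit $v$, and let $\nu$ be the total number of visits.

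Each step of a queue from $q+1$ down to $q$ can be matched with a distinct earlier step from $q$ up to $q+1$. The levels reached by the downward steps of visit $v$ sum to at least $r_v(r_v-1)/2$, and an upward step requires an arrival. Thus
$$\sum_{t<T}\langle A_t,Q_t\rangle\ge\sum_v\frac{r_v(r_v-1)}2\ge\left(r-\frac12\right)\sum_vr_v-\frac{r^2}2\,\nu, \tag{8}$$
where the second inequality is $(r_v-r)^2\ge0$. The left side has expectation $(\rho/d)\sum_{t<T}\mathbb E\|Q_t\|_1$.

In every slot, at least $n(d-1)$ active queues are unserved, and $X_t$ is independent of $A_t$. Counting upward steps gives
$$\mathbb E\sum_vr_v\ge\frac\rho d\,n(d-1)T-\mathbb E\|Q_T\|_1 .$$
A lit slot removes at most $n$ packets, while $n\rho T$ packets arrive on average. Hence the expected number of dark slots is at most $\varepsilon T+\mathbb E\|Q_T\|_1/n$, and
$$\mathbb E\nu\le\frac{n\varepsilon T+\mathbb E\|Q_T\|_1}{\Delta}.$$
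Take expectations in (8), divide by $T$, and pass to the limit along the chosen sequence. Since $rn\varepsilon/\Delta=\rho n(d-1)/d$, we obtain $J\ge n(d-1)(r-1)/2$.

If $\beta\ge4$, then $r-1\ge\beta/2-1\ge\beta/4$. Together with $n(d-1)\ge m/2$, this gives the last claim. ∎

### D. Proof of Theorem 3

We use the following Lyapunov function.

**Lemma 2.** There is a function $U\ge0$ with $U(0)=0$ and a 1-Lipschitz gradient such that, for every $q\ge0$, the matrix $p=\nabla U(q)$ has these properties:

1. $0\le p\le q$ and $\|q\|\le2\|p\|$.
2. Every permutation matrix $\sigma$ with $\langle\sigma,q\rangle\ge(1-\delta_n)h(q)$ satisfies $\langle\sigma,p\rangle=h(p)$.

*Proof.* See Appendix F.

Let $p_t=\nabla U(Q_t)$. By (5) and Lemma 2, $\langle X_t^\star,p_t\rangle=h(p_t)$ in every slot. Service is unused only at empty queues, where $p_t$ vanishes. Since $\lambda/\rho$ is dominated by a doubly stochastic matrix, $\langle\lambda,p_t\rangle\le\rho h(p_t)$. Finally, $\mathbb E\|Q_{t+1}-Q_t\|^2\le2n$ and $h(p_t)\le h(Q_t)$. The smoothness of $U$ then gives
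$$\mathbb EU(Q_{t+1})-\mathbb EU(Q_t)\le n-\varepsilon\,\mathbb Eh(p_t)+\mathbb E\big[h(Q_t)\mathbf 1\{t\text{ is dark}\}\big]. \tag{9}$$

The last term is the tracking loss, which we bound through the variation of the command. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times at which the command changes. The command chosen at each of these times has maximum weight. The weight of any permutation changes by at most $n$ per slot. Since (5) fails at $t_j$ for $j\ge1$,
$$\delta\,h(Q_{t_j})\le2n(t_j-t_{j-1}).$$
Every dark slot $t$ lies in some interval $[t_j,t_j+\Delta)$, where $h(Q_t)\le h(Q_{t_j})+n\Delta$. As $h(Q_0)=0$, it follows that
$$\sum_{t<T}h(Q_t)\mathbf 1\{t\text{ is dark}\}\le\frac{2n\Delta T}\delta+n\Delta T .$$
Summing (9) yields
$$\frac1T\sum_{t<T}\mathbb Eh(p_t)\le\frac{4n\Delta}{\delta\varepsilon}.$$

For $p\ge0$ we have $h(p)\ge\max_ep_e$ and, by averaging over permutations, $h(p)\ge\|p\|_1/n$. Thus $\|p\|\le\sqrt n\,h(p)$, and
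$$\|Q_t\|_1\le n\|Q_t\|\le2n\|p_t\|\le2n^{3/2}h(p_t).$$
The last two displays prove the theorem. ∎

### E. Proof of Lemma 1

Identify the entries with the edges of the complete bipartite graph on rows and columns. Call a matrix *balanced* if all its line sums vanish. We begin with a consequence of (F1).

*Claim.* Let $E$ be a set of edges, $T$ a maximal forest in $E$, and $Z$ a real matrix. There is a balanced matrix $u$ supported on $E$, with entries in $[-1,1]$, such that $Z+u$ is integer on $E\setminus T$.

Each $e\in E\setminus T$ closes an even cycle with $T$. Let $C^e$ have alternating entries $\pm1$ on this cycle, with $+1$ at $e$. The matrix $w=\sum_{e\in E\setminus T}Z_eC^e$ is balanced, is supported on $E$, and agrees with $Z$ on $E\setminus T$. Round it to $w'$ by (F1). Then $u=w'-w$ proves the claim.

*Construction.* Let $y=2^{-L}M$. For $0\le k<L$, let $E_k$ be the set of entries for which $k$ is the least nonnegative integer with $2^ky_e\ge6$. Fix a maximal forest $F_k$ in $E_k$, and let $F=\bigcup_kF_k$. Then $|F|\le2nL$.

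We define $N_t$ together with balanced matrices $u_t^k$, one for each $k<L$ such that $2^k$ divides $t$. Each $u_t^k$ is supported on $E_k$ and has entries in $[-1,1]$. At the endpoints, set $N_0=0$, $N_{2^L}=M$ and $u^k_0=u^k_{2^L}=0$.

Proceed through the levels $l=L-1,\dots,0$. If $t$ is an odd multiple of $2^l$, the times $t^\pm=t\pm2^l$ have already been treated. Define
$$\bar N=\frac{N_{t^-}+N_{t^+}}2,\qquad Z=\bar N-\sum_{k\le l}\frac{u^k_{t^-}+u^k_{t^+}}2 .$$
For each $k\le l$, obtain $u_t^k$ by applying the claim to $(E_k,F_k,Z)$. The matrix $Z+\sum_{k\le l}u_t^k$ has all line sums equal to $ct$. Let $N_t$ be its rounding by (F1). Since the sets $E_k$ are disjoint,
$$|N_t(e)-\bar N(e)|\le3\quad\text{for every }e. \tag{10}$$

*Monotonicity.* Let $\eta_l$ be the largest value of $|N_{s+2^l}(e)-N_s(e)-2^ly_e|$ over all entries and all multiples $s<2^L$ of $2^l$. Then $\eta_L=0$, and (10) gives $\eta_l\le\eta_{l+1}/2+3$. Hence $\eta_l\le6$ for every $l$.

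Suppose by induction that $N_{t^-}\le N_{t^+}$. If $e\in E_k$ with $k\le l$, then $2^ly_e\ge6$, so both new increments at $e$ are nonnegative. For any other entry, $N_t(e)$ is the floor or the ceiling of $\bar N(e)$. It therefore lies between the integers $N_{t^-}(e)$ and $N_{t^+}(e)$. Thus $N_{t^-}\le N_t\le N_{t^+}$.

*Errors.* By (10), each level increases the largest error $|N_t(e)-ty_e|$ by at most $3$. This gives the bound $3L$ for every entry.

Now let $e\in E_k\setminus F_k$. We show that
$$N_t(e)=ty_e+u_t^k(e)\quad\text{whenever }2^k\text{ divides }t. \tag{11}$$
This holds at the endpoints. If it holds at $t^\pm$, the definition of $Z$ gives $Z_e=ty_e$. The number $Z_e+u_t^k(e)$ is an integer, so the final rounding leaves it unchanged. This proves (11).

The error at multiples of $2^k$ is thus at most $1$, which settles the case $k=0$. If $k\ge1$, then $2^ky_e<12$ by the minimality of $k$. Monotonicity between consecutive multiples of $2^k$ bounds the error by $1+2^ky_e\le13$ at all times.

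Finally, an entry that lies in no $E_k$ has $M_e=2^Ly_e<12$. Both $N_t(e)$ and $ty_e$ lie in $[0,M_e]$, so its error is below $12$. ∎

### F. Proof of Lemma 2

Let $D=n^2$, $\kappa=\sqrt{2n}$ and $\theta=\kappa^{-D}/8$, so that $\delta_n=\theta^D/2$. Let $\mathcal V$ consist of the differences of distinct permutation matrices and the signed coordinate vectors. Its elements are integer vectors of norm at most $\kappa$.

Let $\mathcal H$ be the finite family of all intersections of hyperplanes $v^\perp$ with $v\in\mathcal V$, including the whole space. Write $\Pi_H$ for the orthogonal projection onto $H$. For $H\in\mathcal H$ and $v\in\mathcal V$,
$$\Pi_Hv\ne0\quad\Longrightarrow\quad\|\Pi_Hv\|\ge\kappa^{1-D}=8\kappa\theta. \tag{12}$$
To see this, choose a basis $v_1,\dots,v_j\in\mathcal V$ of $H^\perp$, where $j<D$. Then $\|\Pi_Hv\|^2$ is the Gram determinant of $(v,v_1,\dots,v_j)$ divided by that of $(v_1,\dots,v_j)$. The first is a positive integer, and the second is at most $\kappa^{2j}$.

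Define the convex function
$$V(z)=\frac12\max_{H\in\mathcal H}c_H\|\Pi_Hz\|^2,\qquad c_H=1+\theta^{2\dim H}\in(1,2].$$
Let $z\ne0$, let $H$ attain the maximum, and put $k=\dim H\ge1$ and $w=\Pi_Hz$. Comparison with the whole space gives $c_H\|w\|^2\ge\|z\|^2$. Therefore
$$\|z-w\|\le\theta^k\|w\|,\qquad\|z\|\le\sqrt2\,\|w\|. \tag{13}$$

Suppose that $v\in\mathcal V$ and $\langle v,w\rangle>0$. Then $H'=H\cap v^\perp$ has dimension $k-1$, and the maximality of $H$ gives
$$\frac{\langle v,w\rangle^2}{\|\Pi_Hv\|^2}=\|w\|^2-\|\Pi_{H'}z\|^2\ge\frac{c_{H'}-c_H}{c_{H'}}\|w\|^2\ge\frac{\theta^{2k-2}}4\|w\|^2 .$$
By (12), $\langle v,w\rangle\ge4\kappa\theta^k\|w\|$. By (13), $\langle v,z\rangle\ge3\kappa\theta^k\|w\|\ge2\kappa\theta^D\|z\|$.

Every $p\in\partial V(z)$ is a convex combination of the vectors $c_H\Pi_Hz$ over the maximizing subspaces. Consequently, for $v\in\mathcal V$,
$$\langle v,p\rangle>0\quad\Longrightarrow\quad\langle v,z\rangle\ge2\kappa\theta^D\|z\|. \tag{14}$$
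Moreover, $\|p\|\le2\|z\|$ and $\langle p,z\rangle=2V(z)\ge\|z\|^2$, so $\|z\|\le\|p\|$. These statements also hold at $z=0$, where $p=0$.

Let $U$ be obtained from $V$ by (F4). Then $U\ge0$ and $U(0)=0$. For $q\ge0$, write $q=z+p$ with $p=\nabla U(q)\in\partial V(z)$. The norm bounds above give $\|q\|\le2\|p\|$ and $\|q\|\le3\|z\|$.

Apply (14) to the signed coordinate vectors. If $p_e<0$, then $z_e\le0$, which contradicts $q_e\ge0$. If $p_e>0$, then $z_e\ge0$, so $p_e\le q_e$. This proves the first property.

For the second, suppose that $\langle\sigma',p\rangle>\langle\sigma,p\rangle$ for some permutation matrix $\sigma'$. Apply (14) to $v=\sigma'-\sigma$ and use $h(q)\le\sqrt n\,\|q\|$. This gives
$$\langle\sigma'-\sigma,q\rangle>\langle v,z\rangle\ge\tfrac23\kappa\theta^D\|q\|\ge\delta_nh(q).$$
Hence $\langle\sigma,q\rangle<(1-\delta_n)h(q)$, which proves the second property by contraposition. ∎

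## References

[1] S. Rabiei, S. Mishra, and S. Paternain, "Transfer learning for a class of cascade dynamical systems," arXiv:2410.06828, 2024.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] N. McKeown, A. Mekkittikul, V. Anantharam, and J. Walrand, "Achieving 100% throughput in an input-queued switch," *IEEE Trans. Commun.*, 1999.

[4] D. Shah, J. N. Tsitsiklis, and Y. Zhong, "Optimal scaling of average queue sizes in an input-queued switch: an open problem," *Queueing Syst.*, 2011.

[5] D. Shah, N. S. Walton, and Y. Zhong, "Optimal queue-size scaling in switched networks," *Ann. Appl. Probab.*, 2014.

[6] T. Ameen and W. Wang, "Approaching optimal scaling of queue size for an input-queued switch," arXiv:2610.37521, 2026.

[7] C.-S. Chang, W.-J. Chen, and H.-Y. Huang, "Birkhoff–von Neumann input buffered crossbar switches," *Proc. IEEE INFOCOM*, 2000.

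[8] B. Towles and W. J. Dally, "Guaranteed scheduling for switches with configuration overhead," *IEEE/ACM Trans. Netw.*, 2003.

[9] B. Wu, K. L. Yeung, M. Hamdi, and X. Li, "Minimizing internal speedup for performance guaranteed switches with optical fabrics," *IEEE/ACM Trans. Netw.*, 2009.

[10] H. N. Gabow, "Using Euler partitions to edge color bipartite multigraphs," *Int. J. Comput. Inf. Sci.*, 1976.

[11] T. H. Szymanski, "A low-jitter guaranteed-rate scheduling algorithm for packet-switched IP routers," *IEEE Trans. Commun.*, 2009.

[12] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, 1980.

[13] M. Rosenblum, M. X. Goemans, and V. Tarokh, "Universal bounds on buffer size for packetizing fluid policies in input queued, crossbar switches," *Proc. IEEE INFOCOM*, 2004.

[14] G. Celik, S. C. Borst, P. A. Whiting, and E. Modiano, "Dynamic scheduling with reconfiguration delays," *Queueing Syst.*, 2016.

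[15] C.-H. Wang and T. Javidi, "Adaptive policies for scheduling with reconfiguration delay: an end-to-end solution for all-optical data centers," *IEEE/ACM Trans. Netw.*, 2017.

[16] P.-C. Hsieh, I-H. Hou, and X. Liu, "Delay-optimal scheduling for queueing systems with switching overhead," arXiv preprint, 2017.

[17] C.-H. Wang, S. T. Maguluri, and T. Javidi, "Heavy traffic queue length scaling in switches with reconfiguration delay," *Queueing Syst.*, 2021.

[18] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, 2006.

[19] O. J. Boxma, H. Levy, and J. A. Weststrate, "Efficient visit frequencies for polling tables: minimization of waiting cost," *Queueing Syst.*, 1991.

[20] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy with applications to state space collapse," *Stoch. Syst.*, 2020.

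[21] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, 1991.

[22] Z. Baranyai, "On the factorization of the complete uniform hypergraph," in *Infinite and Finite Sets*, North-Holland, 1975.

[23] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

[24] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, 1965.
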